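\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{{\rm i}}
\newcommand{\e}{{\rm e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Sharp long-time decay of response and correlation functions\\
in invariant random-matrix ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the long-time decay of the mean thermal correlation and linear response functions of an $N$-level system. The Hamiltonian is drawn from an orthogonal, unitary, or symplectic invariant ensemble with a polynomial potential, and the coupling operator is an independent Gaussian matrix of the same class. The partition function is kept inside the average. In the unitary and symplectic classes, for every fixed $N\ge2$ and inverse temperature $0<\beta<\infty$, the response decays exponentially at exactly the rate $\pi/(\beta\hbar)$, whatever the potential. For $N\ge3$, the exponential is multiplied by a factor decaying faster than any power. We find the logarithm of this factor to leading order and, for the Gaussian ensembles, an asymptotic equivalent in closed form. For the GUE, after a Gaussian smoothing in time, the same rate persists in the soft-edge limit $N\to\infty$. In the orthogonal class, the $t^{-2}$ and $t^{-3}$ laws predicted by Jain and Gaspard at positive temperatures are proved for every $N\ge2$. At zero temperature and fixed $N\ge3$, the real and imaginary parts of the correlation function both relax algebraically in all three classes. In particular, the GOE response decays as $t^{-5}$, so that its Gaussian decay for $N=2$ is an exception.
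\end{abstract}

\maketitle

\section{Introduction}

The linear response of a quantum system is governed by the equilibrium time correlation function of the observable coupled to the external field \cite{K57}. With finitely many levels, this function is almost periodic. A sample containing many independent random copies of the system nevertheless relaxes, because its response is an average over a continuum of spectra. One may then ask which features of the relaxation are fixed by symmetry and temperature alone.

Jain and Gaspard \cite{JG} studied this question for the Gaussian orthogonal, unitary, and symplectic ensembles (GOE, GUE, GSE). For a large number $N$ of levels, they replaced the partition function by its average. Within this annealed approximation, they found that the real and imaginary parts of the GOE correlation function relax as $t^{-2}$ and $t^{-3}$. For the GUE and GSE, they argued that the decay is faster than $t^{-5+\epsilon}$ and $t^{-7+\epsilon}$. They treated $N=2$ without this approximation. In that case, the GUE and GSE responses have a Gaussian decay to first order in the inverse temperature. At zero temperature, these responses become algebraic, whereas the GOE response has a Gaussian decay.

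Several neighbouring problems have been investigated. At infinite temperature, the question reduces to the spectral form factor, which is known in detail for the Gaussian ensembles \cite{AL92,BH97,F21}. Annealed formulas at finite temperature are given in Refs.~\cite{CMS17,CHLY17}, and the ramp and plateau of correlation functions are discussed in Ref.~\cite{BPKPF25}. Quenched averages have been considered for the free energy \cite{JM21} and for the logarithm of the form factor, in connection with the zeros of the partition function at complex temperature \cite{BFK22,CKKF25}. The failure of the annealed approximation at low temperature is observed numerically in Ref.~\cite{RDKG26}. At zero temperature, the relevant quantity is the density of levels seen from the extreme one \cite{PS14,PS15}. To our knowledge, the long-time law of the quenched correlation function at finite temperature has not been obtained for $N\ge3$.

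Our aim is to obtain this law, without approximation, for every $N$ and every polynomial potential. The main result concerns the unitary and symplectic classes at $0<\beta<\infty$. There, the response decays exponentially at the rate $\pi/(\beta\hbar)$, which depends neither on $N$ nor on the potential. This tail is produced by the zeros of the partition function at complex values of a level spacing, and the annealed approximation misses it. We also prove the positive-temperature power laws of Ref.~\cite{JG} in the orthogonal class. In contrast, we show that the fast zero-temperature decays found there for $N=2$ are replaced by power laws as soon as $N\ge3$.

Section~\ref{sec:systems} defines the systems. The algebraic decays are derived in Sec.~\ref{sec:algebraic} and the exponential ones in Sec.~\ref{sec:exponential}, both at fixed $N$. Section~\ref{sec:edge} treats the limit $N\to\infty$ for the GUE at the edge of the spectrum, with a finite time resolution. Section~\ref{sec:conclusion} summarises the results and their limitations. The longer estimates are carried out in the appendices.

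{\it Notations.} We set $\hbar=1$ and write $\langle\cdot\rangle$ for ensemble averages. The relation $f\sim g$ means $f/g\to1$, and $\Delta(y)=\prod_{i<j}(y_j-y_i)$. The letters $L$ and $\kappa$ stand for positive constants, independent of time, which may change from line to line.

\section{Random quantum systems}
\label{sec:systems}

\subsection{Definition}

The Hamiltonian $\hat H_0$ belongs to an orthogonal ($\nu=1$), unitary ($\nu=2$), or symplectic ($\nu=4$) invariant ensemble. Its $N\ge2$ levels, with Kramers doublets counted once, have the joint density \cite{M04}
\begin{equation}\label{jpdf}
{\cal P}(E_1,\dots,E_N)=\frac1{\cal N}\,|\Delta(E)|^\nu\prod_{m=1}^N\e^{-\Phi(E_m)} .
\end{equation}
Throughout the paper, $\Phi(E)=\varphi E^d+\cdots$ is a real polynomial of even degree $d\ge2$ with $\varphi>0$. The Gaussian ensembles of Ref.~\cite{JG} correspond to $\Phi(E)=\nu a_{H_0}E^2/2$. The coupling operator $\hat V$ is independent of $\hat H_0$ and is drawn from the centred Gaussian ensemble of the same class.

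Let $Z(\beta)=\sum_m\e^{-\beta E_m}$ and $\varrho_m=\e^{-\beta E_m}/Z(\beta)$. At $\beta=\infty$, the weight $\varrho_m$ is one for the lowest level and zero for the others. If $\hat\Pi_m$ are the spectral projectors and $g$ is their rank, the correlation function in the canonical state $\hat\rho_0$ is
\[
C(t)={\rm tr}\,\hat\rho_0\hat V(0)\hat V(t)
=\frac1g\sum_{m,n}\varrho_m\,\e^{\ii(E_n-E_m)t}\,{\rm tr}\,\hat\Pi_m\hat V\hat\Pi_n\hat V .
\]
By invariance, the average of $g^{-1}{\rm tr}\,\hat\Pi_m\hat V\hat\Pi_n\hat V$ over $\hat V$ is a constant $C_\infty$ for $m=n$ and a constant $v>0$ for $m\ne n$. Hence
\begin{equation}\label{F}
\langle C(t)\rangle=C_\infty+vF(t),\qquad
F(t)=\Big\langle\sum_{m\ne n}\varrho_m\,\e^{\ii(E_n-E_m)t}\Big\rangle .
\end{equation}
The linear response per part of a system made of infinitely many independent parts is \cite{JG}
\begin{equation}
R_{VV}(t)=-2\Im\langle C(t)\rangle=-2v\Im F(t)\qquad(t>0).
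\end{equation}
It is therefore enough to study $F$.

\subsection{Reduction to an integral over a spacing}

All the terms of Eq.~(\ref{F}) have the same average. We put $M=N-2$ and use the variables
\[
E_1=c-\frac s2,\qquad E_2=c+\frac s2,\qquad E_{j+2}=c+y_j\quad(1\le j\le M),
\]
which have unit Jacobian. Then $N(N-1){\cal P}=|s|^\nu W$ with
\begin{equation}\label{W}
W(s,c,y)=\frac{N(N-1)}{\cal N}\,\e^{-\Phi(c-s/2)-\Phi(c+s/2)}\,|\Delta(y)|^\nu
\prod_{j=1}^M\Big|y_j^2-\frac{s^2}4\Big|^\nu\e^{-\Phi(c+y_j)} .
\end{equation}
Integration over $c$ gives
\begin{equation}\label{w}
w(s,y)=\int W\,dc=\Psi(s,y)\,|\Delta(y)|^\nu\prod_{j=1}^M\Big|y_j^2-\frac{s^2}4\Big|^\nu ,
\end{equation}
where $\Psi$ is a positive Schwartz function, even in $s$ and symmetric in $y$. For $0\le\beta<\infty$, we have $\varrho_1=\e^{\beta s/2}/D(s)$ with
\begin{equation}
D(s)=2\cosh\frac{\beta s}2+Y,\qquad Y=\sum_{j=1}^M\e^{-\beta y_j},
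\end{equation}
so that
\begin{equation}\label{F-int}
F(t)=\int dc\,dy\int_{-\infty}^{\infty}ds\;|s|^\nu\,\e^{\ii st+\beta s/2}\,\frac{W(s,c,y)}{D(s)} .
\end{equation}
For $N=2$, there is no variable $y$ and $Y=0$.

If $\nu$ is even, the absolute values can be dropped, and this defines $W$ and $w$ as entire functions of $s$. Since $\Re\Phi(z)\ge\frac12\varphi(\Re z)^d-L$ in any horizontal strip, we have in such a strip
\begin{equation}\label{W-bound}
|W(s,c,y)|\le L\,\e^{-\kappa[(\Re s)^2+c^2+|y|^2]} .
\end{equation}
Moreover, $W$ is nonnegative on the imaginary axis:
\begin{equation}\label{W-positive}
W(\ii\lambda,c,y)=\frac{N(N-1)}{\cal N}\,\e^{-2\Re\Phi(c+\ii\lambda/2)}\,\Delta(y)^\nu
\prod_{j=1}^M\Big(y_j^2+\frac{\lambda^2}4\Big)^\nu\e^{-\Phi(c+y_j)} .
\end{equation}
This positivity will exclude cancellations in the ensemble average.

\section{Algebraic decay}
\label{sec:algebraic}

\subsection{Generalities}

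For $s\ge0$, we define
\begin{equation}\label{f}
f_\beta(s)=\int\frac{2w(s,y)}{D(s)}\,dy\quad(0\le\beta<\infty),\qquad
f_\infty(s)=\int_{(-s/2,\infty)^M}w(s,y)\,dy ,
\end{equation}
and we put $A_\beta=f_\beta(0)>0$ for $0\le\beta\le\infty$. The following lemma is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
For $\nu=1,2,4$ and $0\le\beta\le\infty$, the function $f_\beta$ is infinitely differentiable on $[0,\infty)$. It is $O(\e^{-\kappa s^2})$, and so is each of its derivatives.
\end{lemma}

For any function $f$ with these properties, repeated integration by parts gives
\begin{equation}\label{ibp}
\int_0^\infty f(s)\,\e^{\ii st}\,ds=\sum_{k=0}^{n-1}f^{(k)}(0)\Big(\frac\ii t\Big)^{k+1}+O(t^{-n-1})
\end{equation}
for every $n$, as $t\to\infty$.

\subsection{The orthogonal class at positive temperatures}

\begin{theorem}\label{thm:OE}
Let $\nu=1$, and fix $N\ge2$ and $0\le\beta<\infty$. As $t\to\infty$,
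\[
\Re F(t)=-\frac{A_\beta}{t^2}+O(t^{-4}),\qquad
\Im F(t)=-\frac{\beta A_\beta}{t^3}+O(t^{-5}).
\]
\end{theorem}

{\it Proof.} Combining $s$ and $-s$ in Eq.~(\ref{F-int}), we find
\[
F(t)=\int_0^\infty sf_\beta(s)\Big(\cosh\frac{\beta s}2\cos st+\ii\sinh\frac{\beta s}2\sin st\Big)ds .
\]
By Eq.~(\ref{ibp}), the expansion of a cosine transform involves only the odd derivatives at the origin, and that of a sine transform only the even ones. The two amplitudes start as $A_\beta s$ and $\beta A_\beta s^2/2$, which gives the result. \hfill$\square$

These are the exponents predicted in Ref.~\cite{JG}. Equation~(\ref{f}) supplies the exact coefficient.

\subsection{The zero-temperature regime}

For $N\ge3$, we introduce the positive constant
\begin{equation}\label{B}
B=b_\nu M\int_{(0,\infty)^{M-1}}\Psi\big(0,(0,y')\big)\,|\Delta(y')|^\nu\prod_{j=2}^My_j^{3\nu}\,dy',
\qquad b_\nu=\Big[1-\frac{(-1)^\nu}2\Big]\frac{(\nu!)^2}{(2\nu+1)!},
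\end{equation}
where $y'=(y_2,\dots,y_M)$. It measures how often the three lowest levels nearly coincide.

\begin{theorem}\label{thm:zero}
Let $\beta=\infty$ and fix $N\ge3$. As $t\to\infty$, with relative errors $O(t^{-2})$,
\begin{align*}
\nu=1:&\qquad \Re F\sim-A_\infty\,t^{-2}, & \Im F&\sim24\,B\,t^{-5},\\
\nu=2:&\qquad \Re F\sim7!\,B\,t^{-8}, & \Im F&\sim-2A_\infty\,t^{-3},\\
\nu=4:&\qquad \Re F\sim-13!\,B\,t^{-14}, & \Im F&\sim24\,A_\infty\,t^{-5}.
\end{align*}
\end{theorem}

{\it Proof.} The level $E_1$ is the lowest one if $s>0$ and all $y_j>-s/2$. Thus $F(t)=\int_0^\infty s^\nu f_\infty(s)\,\e^{\ii st}ds$. In $f_\infty$, we split each factor as
\[
{\bf 1}_{y>-s/2}\,\big|y^2-s^2/4\big|^\nu={\bf 1}_{y>0}\,\big(y^2-s^2/4\big)^\nu+r_s(y).
\]
The function $r_s$ equals $(s^2/4-y^2)^\nu$ on $(-s/2,0)$, equals $[1-(-1)^\nu](s^2/4-y^2)^\nu$ on $(0,s/2)$, and vanishes for $|y|>s/2$. It is nonnegative, with integral $b_\nu s^{2\nu+1}$.

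We expand the product over $j$. The term without any $r_s$ is integrated over a fixed domain and is a smooth even function of $s\in{\mathbb R}$. In a term with the single factor $r_s(y_1)$, the integral over $y'$ is a Lipschitz function of $(s,y_1)$ near the origin, where it equals the integral in Eq.~(\ref{B}). The $M$ terms of this kind thus add up to $Bs^{2\nu+1}+O(s^{2\nu+2})$. The remaining terms are $O(s^{4\nu+2})$.

Consequently, the Taylor coefficients $a_k$ of $f_\infty$ satisfy $a_0=A_\infty$, $a_k=0$ for odd $k<2\nu+1$, and $a_{2\nu+1}=B$. By Eq.~(\ref{ibp}), $F$ has the asymptotic expansion $\sum_ka_k\,(\nu+k)!\,(\ii/t)^{\nu+k+1}$. Separating its real and imaginary terms proves the theorem. \hfill$\square$

For example, the $3\times3$ GOE with $\Phi=E^2/2$ has $\Psi=(3\pi)^{-1/2}\e^{-s^2/4-y^2/3}$, so that
\[
\Re F(t)\sim-\frac3{4t^2},\qquad \Im F(t)\sim2\sqrt{\frac3\pi}\;\frac1{t^5}.
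\]
For $N=2$, the function $f_\infty$ is even and the term in $t^{-3\nu-2}$ is absent. This explains the fast decays found in Ref.~\cite{JG}.

The terms with $A_\infty$ reflect the familiar repulsion $s^\nu$ from the extreme level \cite{PS14,PS15}. The terms with $B$ come from the power $s^{3\nu+1}$, which has known analogues in the bulk spacing distributions \cite{M04}. An expansion in even powers only was expected in Ref.~\cite{PS14} for the edge limit of the GUE. At finite $N\ge3$, we see that this parity is broken at order $s^7$.

\section{Exponential decay}
\label{sec:exponential}

In this section, $\nu=2$ or $4$ and $0<\beta<\infty$. We write
\begin{equation}
\tau=\frac t\beta,\qquad \ell=\frac{\ln\tau}\beta .
\end{equation}

\subsection{The zeros of the partition function}

For use in Sec.~\ref{sec:edge}, we allow a time resolution $\delta\ge0$. Let $F^\delta$ be the convolution of $F$ with the centred Gaussian density of variance $\delta^2$, and $F^0=F$. This multiplies the integrand of Eq.~(\ref{F-int}) by $\e^{-\delta^2s^2/2}$. For $Y\le1$, we put
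\[
\alpha=\arcsin\frac Y2\in\Big[0,\frac\pi6\Big],\qquad
\lambda=\frac{\pi+2\alpha}\beta\in\Big[\frac\pi\beta,\frac{4\pi}{3\beta}\Big].
\]

\begin{lemma}\label{lem:residue}
For $\nu=2,4$, $0<\beta<\infty$, $\delta\ge0$, and $t\ge0$,
\begin{equation}\label{residue}
F^\delta(t)=(-1)^{\nu/2}\,\frac{2\pi}\beta\int_{Y\le1}(\ii-\tan\alpha)\,\lambda^\nu\,
\e^{\delta^2\lambda^2/2}\,\e^{-\lambda t}\,W(\ii\lambda,c,y)\,dc\,dy+{\cal E}(t),
\end{equation}
where
\begin{equation}\label{remainder}
|{\cal E}(t)|\le28\,\e^{-5\pi\tau/4}\sum_{\gamma\in\{\frac{5\pi}{4\beta},\frac{3\pi}{2\beta}\}}
\int\frac{\big|s^\nu\,\e^{\beta s/2-\delta^2s^2/2}\,W(s,c,y)\big|_{s=\sigma+\ii\gamma}}
{2\cosh(\beta\sigma/2)+Y}\,d\sigma\,dc\,dy .
\end{equation}
In particular, ${\cal E}(t)=O(\e^{-5\pi\tau/4})$.
\end{lemma}

{\it Proof.} We fix $c$ and $y$, and write $\beta s/2=\xi+\ii\theta$. Then
\[
D=2\cosh\xi\cos\theta+Y+2\ii\sinh\xi\sin\theta .
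\]
For $0\le\theta<\pi$, this vanishes exactly when $\xi=0$ and $\cos\theta=-Y/2$.

If $Y>1$, we move the contour of integration over $s$ to the line $\theta=5\pi/8$ and meet no zero. If $Y\le1$, we move it to $\theta=3\pi/4$ and cross the single zero $s=\ii\lambda$. Both shifts are justified by Eq.~(\ref{W-bound}). At the zero, $\e^{\beta s/2}=\ii\e^{\ii\alpha}$ and $D'(s)=\ii\beta\cos\alpha$. The residue theorem gives the first term of Eq.~(\ref{residue}).

It remains to bound $D$ from below on the shifted lines. In both cases, $|2\cos\theta+Y|>0.23$ and $|D|\ge\sqrt2\,|\sinh\xi|$. If $|\sinh\xi|\le1/4$, then $\cosh\xi-1\le1/32$ and $|\Re D|>0.23-1/16>1/6$. Hence $|D|\ge1/6$ along the whole line. Since $Y\le|D|+2\cosh\xi$, we obtain
\[
2\cosh\xi+Y\le|D|+4+4|\sinh\xi|\le28\,|D| .
\]
This proves Eq.~(\ref{remainder}), whose integrals are finite by Eq.~(\ref{W-bound}). \hfill$\square$

By Eq.~(\ref{W-positive}), the real and imaginary parts of the integrand in Eq.~(\ref{residue}) each have a constant sign. The decay is thus a superposition of pure exponentials, with rates $\lambda\ge\pi/\beta$.

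\subsection{Long-time behaviour}

For $k=0,1$, we define
\begin{equation}\label{J}
J_k(t)=\int Y^k\,\e^{-\tau Y}\,W\Big(\frac{\ii\pi}\beta,c,y\Big)\,dc\,dy .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\nu=2$ or $4$, and fix $N\ge3$, $0<\beta<\infty$, and the polynomial $\Phi$. As $t\to\infty$,
\begin{align}
\Im F(t)&=(-1)^{\nu/2}\,2\Big(\frac\pi\beta\Big)^{\nu+1}\e^{-\pi t/\beta}\,J_0(t)\,\big[1+O(t^{-1/4})\big],\label{ImF}\\
\Re F(t)&=-(-1)^{\nu/2}\Big(\frac\pi\beta\Big)^{\nu+1}\e^{-\pi t/\beta}\,J_1(t)\,\big[1+O(t^{-1/4})\big].\label{ReF}
\end{align}
The functions $J_0$ and $J_1$ are positive and satisfy
\begin{equation}\label{lnJ}
\ln J_k(t)\sim-\varphi\,q\,\Big(\frac{\ln t}\beta\Big)^d,\qquad
q=\Big[2^{-\frac1{d-1}}+(N-2)^{-\frac1{d-1}}\Big]^{1-d}.
\end{equation}
For $N=2$, Eq.~(\ref{ImF}) holds with the positive constant $J_0=w(\ii\pi/\beta)$. Hence, for every $N\ge2$,
\[
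\lim_{t\to\infty}\frac1t\ln|R_{VV}(t)|=-\frac\pi\beta .
\]
\end{theorem}

{\it Proof.} The case $N=2$ is Lemma~\ref{lem:residue} with $Y=\delta=0$. For $N\ge3$, Eq.~(\ref{lnJ}) is proved in Appendix~\ref{app:J}. It shows that errors $O(\e^{-\kappa\tau^\epsilon})$ with $\epsilon>0$ are smaller than $J_k$ by more than any power of $\tau$.

We multiply Eq.~(\ref{residue}), taken at $\delta=0$, by $\e^{\pi\tau}$. The remainder is then such an error. Consider the region
\[
\Omega=\big\{Y\le\tau^{-1/2},\ |c|\le\tau^{1/(4d)}\big\}.
\]
By Eq.~(\ref{W-bound}) and the inequality $\lambda t-\pi\tau=2\alpha\tau\ge\tau Y$, the complement of $\Omega$ contributes $O(\e^{-\kappa\tau^{1/(2d)}})$ to the integral. The same is true for $J_k$.

In $\Omega$, we have
\[
\lambda=\frac\pi\beta+O(\tau^{-1/2}),\qquad
2\alpha\tau=\tau Y+O(\tau^{-1/2}),\qquad
\tan\alpha=\frac Y2\,\big[1+O(\tau^{-1})\big].
\]
Furthermore, Eq.~(\ref{W-positive}) gives $|\partial_\lambda\ln W(\ii\lambda,c,y)|\le L(1+|c|)^d=O(\tau^{1/4})$ for $\pi/\beta\le\lambda\le4\pi/(3\beta)$. Replacing $W(\ii\lambda,c,y)$ by $W(\ii\pi/\beta,c,y)$ therefore causes a relative error $O(\tau^{-1/4})$, uniformly in $\Omega$. Since the real and imaginary parts of the integrand have constant signs, these relative errors carry over to the integrals. \hfill$\square$

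For $N\ge3$, the tail is due to rare spectra in which two levels lie a distance close to $\ell$ below all the others. The right-hand side of Eq.~(\ref{lnJ}) is the logarithmic cost of opening this gap. The potential enters through this cost, but not through the rate.

\subsection{The Gaussian ensembles}

For the GUE and GSE, the functions $J_k$ can be evaluated up to a factor $1+o(1)$. We measure energies in the unit $(\nu a_{H_0})^{-1/2}$, so that $\Phi(E)=E^2/2$.

\begin{theorem}\label{thm:gauss}
Let $\Phi(E)=E^2/2$ and $\nu=2$ or $4$. Fix $N=M+2\ge3$ and $0<\beta<\infty$, and let $x>0$ solve $x\,\e^x=N\beta t/2$. As $t\to\infty$,
\begin{equation}\label{gauss}
\Im F(t)\sim(-1)^{\nu/2}\,2\Lambda\,\Big(\frac\pi\beta\Big)^{\nu+1}
\Big(\frac x\beta\Big)^{2\nu M}\Big(\frac N{2x}\Big)^{\frac M2+\frac{\nu M(M-1)}4}
\exp\Big[-\frac{\pi t}\beta-\frac{M(x^2+2x)}{N\beta^2}+\frac{\pi^2}{4\beta^2}\Big]
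\end{equation}
and
\begin{equation}\label{gauss-ratio}
\Re F(t)\sim-\frac{Mx}{N\beta t}\,\Im F(t),
\end{equation}
where
\[
\Lambda=\frac{N(N-1)\,\Gamma(1+\nu/2)^2}{\sqrt{2\pi N}\;\Gamma(1+N\nu/2)\,\Gamma\big(1+(N-1)\nu/2\big)} .
\]
\end{theorem}

The calculation is given in Appendix~\ref{app:gauss}.

In the annealed approximation, $\varrho_m$ is replaced by $\e^{-\beta E_m}/\langle Z(\beta)\rangle$. For even $\nu$, Eq.~(\ref{F}) is then a Gaussian integral, equal to a polynomial times $\e^{-t^2+\ii\beta t}$. At any fixed $N$ and $0<\beta<\infty$, this approximation thus gives the wrong long-time law for the GUE and GSE responses. Likewise, the first-order expansions in $\beta$ obtained for $N=2$ in Ref.~\cite{JG} hold at fixed $t$, but do not describe the limit $t\to\infty$.

\section{The limit of infinitely many levels}
\label{sec:edge}

The constants above depend on $N$, so the exponential tail could conceivably disappear for large matrices. We show that it survives for the GUE when the temperature is comparable to the spacing of the lowest levels. We take $\nu=2$ and
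\begin{equation}\label{Phi-edge}
\Phi(E)=\tfrac12N^{-1/3}\big(E-2N^{2/3}\big)^2 .
\end{equation}
The semicircle is then supported on $[0,4N^{2/3}]$, and the lowest levels have spacings of order one. We write $F_N$ for the function (\ref{F}). Since $F_N(0)=N-1$ diverges, we use a fixed time resolution $\delta>0$, which may be arbitrarily small.

\begin{theorem}\label{thm:edge}
Consider the GUE with the potential (\ref{Phi-edge}), and fix $0<\beta<\infty$ and $\delta>0$.

(i) There is a constant $L$, depending only on $\beta$ and $\delta$, such that $|F_N^\delta(t)|\le L\,\e^{-\pi t/\beta}$ for all $N\ge3$ and $t\ge0$.

(ii) The limit $F_\infty^\delta(t)=\lim_{N\to\infty}F_N^\delta(t)$ exists for every $t$.

(iii) As $t\to\infty$, both $\Re F_\infty^\delta(t)$ and $-\Im F_\infty^\delta(t)$ are positive and of the form
\begin{equation}\label{edge}
\exp\Big\{-\frac{\pi t}\beta-\Big[\frac83+o(1)\Big]\Big(\frac{\ln t}\beta\Big)^{3/2}\Big\}.
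\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:edge}. It rests on the fact that, when two levels are placed at complex conjugate points, the others form a determinantal process whose kernel differs from the GUE kernel by a projection of rank two. This makes Lemma~\ref{lem:residue} uniform in $N$. The coefficient $8/3$ arises because each of the two levels pulled a distance $\ell$ out of the spectrum costs $\frac43\ell^{3/2}$.

\section{Conclusion and perspectives}
\label{sec:conclusion}

Table~\ref{tab} collects the decay laws for invariant ensembles with a polynomial potential and a fixed number $N\ge3$ of levels. Three mechanisms appear. Near-degeneracies of two levels give the powers identified by Jain and Gaspard. Near-degeneracies of the three lowest levels give the power $t^{-3\nu-2}$ at zero temperature. In the unitary and symplectic classes at $0<\beta<\infty$, the complex zeros of the partition function impose the rate $\pi/\beta$.

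\begin{table}[h]
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline\hline
 & \multicolumn{2}{c}{$0<\beta<\infty$} & \multicolumn{2}{c}{$\beta=\infty$}\\
$\nu$ & $\Re F$ & $\Im F$ & $\Re F$ & $\Im F$\\
\hline
$1$ & $-t^{-2}$ & $-t^{-3}$ & $-t^{-2}$ & $+t^{-5}$\\
$2$ & $+J_1\,\e^{-\pi t/\beta}$ & $-J_0\,\e^{-\pi t/\beta}$ & $+t^{-8}$ & $-t^{-3}$\\
$4$ & $-J_1\,\e^{-\pi t/\beta}$ & $+J_0\,\e^{-\pi t/\beta}$ & $-t^{-14}$ & $+t^{-5}$\\
\hline\hline
\end{tabular}
\caption{Leading long-time behaviour at fixed $N\ge3$, up to positive constant factors.}
\label{tab}
\end{table}

We have taken the limit $N\to\infty$ only for the GUE at the soft edge, at positive temperature and with a finite time resolution. We do not treat this limit for the other classes, where the rank-two comparison is not available. Our estimates are also not uniform as $\beta\to0$ or $\beta\to\infty$, and they do not locate the time at which the asymptotic laws set in. Finally, the nonlinear response functions contain the same factor $1/Z(\beta)$, and it would be interesting to know whether its zeros control their decay as well.

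\appendix

\section{Smoothness of the spacing densities}
\label{app:smooth}

We prove Lemma~\ref{lem:smooth}. In Eq.~(\ref{f}), we restore the integral over $c$ and divide the range of each $y_j$ into the intervals $y_j<-s/2$, $|y_j|<s/2$, and $y_j>s/2$. The first is absent for $\beta=\infty$. We substitute respectively $y_j=-s/2-u_j$, $y_j=su_j$, and $y_j=s/2+u_j$, and we fix the order of the $u_j$ within each of the three groups. This produces finitely many domains in $u$, none of which depends on $s$.

On each domain, all the differences of levels have constant signs. The integrand is therefore a polynomial in $(s,u)$ times $\exp[-\sum_m\Phi(E_m)]$, with a further factor $2/D$ if $\beta<\infty$. The levels $E_m$ are polynomials in $(s,c,u)$. The function $D\ge2$ is a sum of exponentials of affine functions of $s$, with slopes at most $\beta/2$ in absolute value. Hence $|\partial_s^kD|\le(\beta/2)^kD$, and all the derivatives of $1/D$ are bounded. Every $s$-derivative of the integrand is thus bounded by $L\,\e^{-\kappa(s^2+c^2+|u|^2)}$ for $s\ge0$, and we may differentiate under the integral sign.

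\section{The functions $J_k$ for a polynomial potential}
\label{app:J}

We prove Eq.~(\ref{lnJ}). Let $U(c,y)=2c^d+\sum_j(c+y_j)^d$. If all $y_j\ge1$, then $U\ge M$ for $c\ge0$, $U\ge2$ for $c\le-1$, and $U\ge2a^d+M(1-a)^d$ for $c=-a\in[-1,0]$. Therefore,
\begin{equation}\label{minU}
\min_{c\in{\mathbb R},\ y_j\ge1}U=\min_{0\le a\le1}\big[2a^d+M(1-a)^d\big]=q .
\end{equation}
Let $a_*$ be the minimiser.

For the lower bound, we restrict Eq.~(\ref{J}) to the box $0\le c+a_*\ell\le1$, $2j\le y_j-\ell\le2j+1$. In this box, $\kappa\le\tau Y\le M$. For large $t$, the polynomial factors in Eq.~(\ref{W-positive}) are at least one, and the sum of the potentials is $\varphi q\ell^d+O(\ell^{d-1})$. Since $\ln\tau=\beta\ell$, we get $\ln J_k\ge-\varphi q\ell^d-O(\ell^{d-1})$.

For the upper bound, we fix $0<\epsilon<1/2$ and use $Y^k\e^{-\tau Y}\le\e^{-\tau Y/2}$, which holds for $\tau\ge2$. If some $y_j<(1-\epsilon)\ell$, then $\tau Y>\tau^\epsilon$, so this region contributes $O(\e^{-\tau^\epsilon/2})$. Elsewhere, $U\ge q(1-\epsilon)^d\ell^d$ by Eq.~(\ref{minU}) and homogeneity. Since $W(\ii\pi/\beta,c,y)\le L\,\e^{-(1-\epsilon)\varphi U}$ and $\e^{-\epsilon\varphi U}$ is integrable, the contribution is at most $L\exp[-(1-2\epsilon)(1-\epsilon)^d\varphi q\ell^d]$. Letting $\epsilon\to0$ completes the proof.

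\section{The functions $J_k$ for the Gaussian ensembles}
\label{app:gauss}

We prove Theorem~\ref{thm:gauss}. The expansion around a saddle point given by Lambert's function is the method used for Laplace transforms of lognormal variables and their sums \cite{AJR16,LAJR15}. Here, the integrand also contains a Vandermonde factor that vanishes at the saddle point.

For $\Phi=E^2/2$, the integral over $c$ gives
\[
\Psi(s,y)=\frac{N(N-1)}{{\cal N}_N}\sqrt{\frac{2\pi}N}\;\e^{-s^2/4-Q(y)/2},\qquad
Q(y)=\sum_jy_j^2-\frac1N\Big(\sum_jy_j\Big)^2,
\]
where the normalisation is Mehta's integral \cite{M04},
\[
{\cal N}_n=\int_{{\mathbb R}^n}|\Delta(u)|^\nu\,\e^{-|u|^2/2}\,du
=(2\pi)^{n/2}\prod_{j=1}^n\frac{\Gamma(1+j\nu/2)}{\Gamma(1+\nu/2)} .
\]
We put $a=\tau\e^{-x}=2x/(N\beta^2)$, which tends to infinity, and substitute $\beta y_j=x+u_j/\sqrt a$. With $\psi(z)=\e^{-z}-1+z$, we have the identity
\[
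\frac{Q(y)}2+\tau Y=\frac{M(x^2+2x)}{N\beta^2}+\frac{Q(u)}{2\beta^2a}+\sum_ja\,\psi\Big(\frac{u_j}{\sqrt a}\Big).
\]
The Jacobian and the factor $\Delta(y)^\nu$ together give $(\beta^2a)^{-M/2-\nu M(M-1)/4}\Delta(u)^\nu$.

At fixed $u$, the term with $Q(u)\ge0$ tends to zero and $a\psi(u_j/\sqrt a)\to u_j^2/2$. The product $\prod_j[y_j^2+\pi^2/(4\beta^2)]^\nu$, divided by $(x/\beta)^{2\nu M}$, tends to one and is bounded by a fixed polynomial in $u$. For $a\ge1$, we also have $a\psi(u_j/\sqrt a)\ge\frac13\min(u_j^2,|u_j|)$. Dominated convergence yields
\[
J_0\sim N(N-1)\sqrt{\frac{2\pi}N}\,\frac{{\cal N}_M}{{\cal N}_N}\,
\Big(\frac x\beta\Big)^{2\nu M}\Big(\frac N{2x}\Big)^{\frac M2+\frac{\nu M(M-1)}4}
\exp\Big[\frac{\pi^2}{4\beta^2}-\frac{M(x^2+2x)}{N\beta^2}\Big].
\]
The constant in front equals $\Lambda$, so Eq.~(\ref{ImF}) gives Eq.~(\ref{gauss}).

The integrand of $J_1$ has the additional factor $Y=\e^{-x}\sum_j\e^{-u_j/\sqrt a}$. For $a\ge36$, we have $\e^{-u_j/\sqrt a}\le\e^{|u_j|/6}$, so dominated convergence still applies. Thus $J_1/J_0\sim M\e^{-x}=2Mx/(N\beta t)$, and Eq.~(\ref{ReF}) gives Eq.~(\ref{gauss-ratio}).

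\section{The GUE at the soft edge}
\label{app:edge}

We prove Theorem~\ref{thm:edge}. In this appendix, constants do not depend on $N$. We denote by $n_u$ the number of levels in $(-\infty,u]$.

\subsection{Known results}

We use the following facts.

(K1) A density proportional to $\Delta(E)^2\prod_{j=1}^n\omega(E_j)$ defines a determinantal process. Its kernel is that of the orthogonal projection onto $\sqrt\omega$ times the polynomials of degree less than $n$ \cite{M04}. For the potential (\ref{Phi-edge}), this kernel is
\[
K_N(z,z')=N^{-1/6}\sum_{k<N}\phi_k(X)\phi_k(X'),\qquad X=N^{-1/6}(z-2N^{2/3}),
\]
where $\phi_k(X)=(2\pi)^{-1/4}(k!)^{-1/2}{\rm He}_k(X)\,\e^{-X^2/4}$. As $N\to\infty$, it converges locally uniformly on ${\mathbb C}^2$ to
\[
K_\infty(z,z')=\int_0^\infty{\rm Ai}(r-z)\,{\rm Ai}(r-z')\,dr ,
\]
and the levels converge in distribution, on bounded intervals, to the Airy process with this kernel (Ref.~\cite{AGZ10}, Secs.~3.7 and 4.2).

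(K2) For a determinantal process with a Hermitian kernel whose restriction to a set has finite trace, the number of points in that set is distributed as a sum of independent Bernoulli variables. Their parameters are the eigenvalues of the restricted kernel \cite{HKPV06}.

(K3) The mean spectral distribution function of the GUE differs from that of the semicircle law by at most $L/N$, uniformly on the real line \cite{GT05}. In our units, this implies $\langle n_u\rangle\ge\kappa u^{3/2}-L$ for $0\le u\le2N^{2/3}$.

(K4) For the Airy process, $\langle n_u\rangle=\frac2{3\pi}u^{3/2}+O(1)$ and ${\rm Var}\,n_u=O(\ln u)$ as $u\to\infty$ \cite{S00}.

\subsection{Bounds on the kernel and on gap probabilities}

Let $z=x+\ii h$ and $x^*=\min(x,4N^{2/3}-x)$. We claim that
\begin{equation}\label{K-bound}
K_N(z,\bar z)\le p^{-1/2}\exp\Big(\frac{p^3}9+px^*+\frac{h^2}p\Big)\qquad\mbox{for }0<p\le N^{1/3}.
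\end{equation}
Indeed, put $T=p/(2N^{1/3})\le1/2$ and $r=(1-T)/(1+T)$. Mehler's formula gives
\[
\sum_{k<N}|\phi_k(X)|^2\le r^{-N}\sum_{k\ge0}r^k|\phi_k(X)|^2
=\frac{r^{-N}}{\sqrt{2\pi(1-r^2)}}\exp\Big[-\frac T2(\Re X)^2+\frac{(\Im X)^2}{2T}\Big].
\]
Here, $-N\ln r=2N\,{\rm artanh}\,T\le2NT+p^3/9$ and $T(\Re X)^2/2\ge2NT-px$. Also, $(\Im X)^2/(2T)=h^2/p$ and $1-r^2\ge16T/9$. This proves Eq.~(\ref{K-bound}) with $x$ in place of $x^*$. The symmetry $x\to4N^{2/3}-x$ completes the proof.

For fixed $b>0$, we may take $h=0$, with $p=2b$ for $x<0$ and $p=b/2$ for $x>0$. This shows that
\begin{equation}\label{density-bound}
\e^{-bx}K_N(x,x)\le L\,\e^{-b|x|/2}\qquad\mbox{for }N\ge8b^3 .
\end{equation}

Next, let $G_N(u)={\rm Prob}(n_u\le2)\le\e^{2}\langle\e^{-n_u}\rangle$. By (K2), $\langle\e^{-n_u}\rangle\le\exp[-(1-\e^{-1})\langle n_u\rangle]$. Hence (K3) gives
\begin{equation}\label{G-bound}
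G_N(u)\le L\,\e^{-\kappa u^{3/2}}\qquad\mbox{for }0\le u\le2N^{2/3}.
\end{equation}
By (K1) and Eq.~(\ref{density-bound}), $G_N(u)$ converges to the corresponding probability $G_\infty(u)$ for the Airy process. For $|\eta|\le1$ and $a>0$, we have $\e^{-a\eta}\le1-a\eta+\e^a\eta^2$. Applying this to the centred Bernoulli variables of (K2), we find $G_\infty(u)\le\exp(2a-a\langle n_u\rangle+\e^a\,{\rm Var}\,n_u)$. Since $a$ is arbitrary, (K4) implies
\begin{equation}\label{G-Airy}
u^{-3/2}\ln G_\infty(u)\to-\infty\qquad(u\to\infty).
\end{equation}

\subsection{Two levels at complex conjugate points}

From now on, $z=x+\ii h$ with $\pi/(2\beta)\le|h|\le3\pi/(4\beta)$. For $E'=(E_3,\dots,E_N)$, we define
\[
\mu_z(E')=\frac{N(N-1)}{\cal N}\,\big|\e^{-\Phi(z)}\big|^2\,\Delta(E')^2\prod_{j\ge3}|E_j-z|^4\,\e^{-\Phi(E_j)},
\qquad Z'=\sum_{j\ge3}\e^{-\beta E_j}.
\]
Equation~(\ref{W}) shows that
\begin{equation}\label{W-mu}
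W(\ii\lambda,c,y)=\mu_{c+\ii\lambda/2}(E'),\qquad
|W(s,c,y)|^2=\mu_{c-s/2}(E')\,\mu_{c+s/2}(E'),\qquad Y=\e^{\beta c}Z' .
\end{equation}
For real $E_1$ and $E_2$, the quantity $s^2\int W\,dy$ is the two-point function $K_N(E_1,E_1)K_N(E_2,E_2)-K_N(E_1,E_2)^2$. By analytic continuation and Eq.~(\ref{K-bound}), the total mass of $\mu_z$ satisfies
\begin{equation}\label{mass}
m_N(z)=\frac{K_N(z,\bar z)^2-|K_N(z,z)|^2}{4h^2}\le L\,\e^{2px^*}
\end{equation}
for each fixed $0<p\le1$. It converges to the same expression $m_\infty(z)$ formed with $K_\infty$, and $m_\infty(z)\le L\,\e^{2x}$.

Let ${\mathbb P}_z$ be the probability measure with density $\mu_z/m_N(z)$, and let ${\mathbb E}_z$ be its expectation. By (K1), it is determinantal. Its kernel $K^z$ projects onto the functions $(E-z)(E-\bar z)P(E)\,\e^{-\Phi(E)/2}$ with $\deg P<N-2$. They form a subspace of codimension two in the range of $K_N$, so $K_N-K^z$ is a projection of rank two. Processes with nested projections can be compared in great generality \cite{L03}, but we only need two direct consequences:
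\begin{equation}\label{compare}
{\mathbb E}_zZ'\le\int\e^{-\beta E}K_N(E,E)\,dE,\qquad
{\mathbb P}_z\Big(\min_{j\ge3}E_j\ge u\Big)\le G_N(u).
\end{equation}
The first follows from $K^z(E,E)\le K_N(E,E)$. For the second, let $e_1\ge e_2\ge\cdots$ be the eigenvalues of $K_N$ restricted to $(-\infty,u]$. By the min-max principle, the $k$th eigenvalue of the restriction of $K^z$ is at least $e_{k+2}$. By (K2), the probability is thus at most $\prod_{k\ge3}(1-e_k)$, which is at most $G_N(u)$.

We deduce that
\begin{equation}\label{envelope}
m_N(z)\;{\mathbb E}_z\frac1{1+\e^{\beta x}Z'}\le L\,\e^{-\kappa|x^*|}.
\end{equation}
For $x^*\le0$, this follows from Eq.~(\ref{mass}). For $x^*>0$, a level below $x^*/2$ makes $\e^{\beta x}Z'\ge\e^{\beta x^*/2}$. The expectation is therefore at most $\e^{-\beta x^*/2}+G_N(x^*/2)\le L\,\e^{-\beta x^*/2}$, and we apply Eq.~(\ref{mass}) with $p=\min(1,\beta/8)$. The integral of the right-hand side of Eq.~(\ref{envelope}) over $x$ is bounded uniformly in $N$.

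We also need the following estimate at fixed $h$:
\begin{equation}\label{m-tail}
\ln m_\infty(x+\ii h)\sim-\tfrac83|x|^{3/2}\qquad(x\to-\infty).
\end{equation}
Writing ${\rm Ai}(r-z)=\rho(r)\,\e^{\ii\vartheta(r)}$, we have
\[
m_\infty(z)=\frac1{2h^2}\int_0^\infty\!\!\int_0^\infty\rho(r)^2\rho(r')^2\sin^2\big[\vartheta(r)-\vartheta(r')\big]\,dr\,dr' .
\]
The standard expansions of the Airy function \cite{AS72} give $\ln\rho(r)=-\frac23(r+|x|)^{3/2}+O[\ln(r+|x|)]$, which proves the upper bound. They also give ${\rm Ai}'(\zeta)/{\rm Ai}(\zeta)=-\sqrt\zeta+O(1/|\zeta|)$ for $\Re\zeta>0$, so that $\vartheta'(r)\sim h/(2\sqrt{|x|})$ uniformly for $0\le r\le1$. On the unit square, the squared sine is then at least $\kappa(r-r')^2/|x|$. This proves the lower bound.

\subsection{The bound uniform in $N$}

We first estimate the integrals in Eq.~(\ref{remainder}). On both lines, $|s^2\e^{\beta s/2-\delta^2s^2/2}|\le L\,\e^{-\delta^2\sigma^2/4}$. By Eq.~(\ref{W-mu}), $|W|\le\frac12(\mu_{c-s/2}+\mu_{c+s/2})$. In the term with $z=c\mp s/2$, we take $x=c\mp\sigma/2$ and $E'$ as integration variables. The denominator satisfies
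\[
2\cosh(\beta\sigma/2)+Y\ge\e^{-\beta|\sigma|/2}\big(1+\e^{\beta x}Z'\big).
\]
The integral over $\sigma$ converges, and the others are bounded by Eq.~(\ref{envelope}). Hence $|{\cal E}(t)|\le L\,\e^{-5\pi\tau/4}$ uniformly in $N$.

In the main term of Eq.~(\ref{residue}), we have $Y\le2\alpha\le2Y$ and $Y/2\le\tan\alpha\le1$. For the quadratic potential (\ref{Phi-edge}), the function (\ref{W-positive}) increases with $\lambda>0$. Therefore, both $\e^{\pi\tau}\Re F_N^\delta$ and $-\e^{\pi\tau}\Im F_N^\delta$ lie between
\begin{equation}\label{sandwich}
\kappa\,I_N^--L\,\e^{-\pi\tau/4}\qquad\mbox{and}\qquad L\,I_N^++L\,\e^{-\pi\tau/4},
\end{equation}
where, with $z_-=c+\ii\pi/(2\beta)$ and $z_+=c+2\ii\pi/(3\beta)$,
\[
I_N^-=\int m_N(z_-)\,{\mathbb E}_{z_-}\big[Y\e^{-2\tau Y}{\bf 1}_{Y\le1}\big]\,dc,\qquad
I_N^+=\int m_N(z_+)\,{\mathbb E}_{z_+}\big[\e^{-\tau Y}{\bf 1}_{Y\le1}\big]\,dc .
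\]
Since ${\bf 1}_{Y\le1}\le2/(1+Y)$, Eq.~(\ref{envelope}) gives $I_N^+\le L$. This proves part (i).

\subsection{Existence of the limit}

We have $F_N^\delta(t)=\langle S_N\rangle$, where
\[
S_N=\frac1{Z(\beta)}\sum_{m\ne n}\e^{-\beta E_m}\,\e^{\ii(E_n-E_m)t-\delta^2(E_n-E_m)^2/2}.
\]
Each term of the sum is bounded by $L\,\e^{-\beta(E_m+E_n)/2}$. By Eq.~(\ref{density-bound}), the mean contribution to $Z(\beta/2)$ and $Z(\beta)$ of the levels outside $[-R,R]$ tends to zero as $R\to\infty$, uniformly for large $N$. Together with (K1), this shows that the numerator and the denominator converge jointly in distribution. The limiting denominator is almost surely positive, so $S_N$ converges in distribution.

With $E_{\min}$ the lowest level, we also have
\[
|S_N|\le L\,\frac{Z(\beta/2)^2}{Z(\beta)}\le L\min\big\{N,\ Z(\beta/2)^2\,\e^{\beta E_{\min}}\big\}.
\]
By Hadamard's inequality, the $k$-point function is at most the product of the one-point functions. Equation~(\ref{density-bound}) thus bounds $\langle Z(\beta/2)^8\rangle$ for large $N$. By Eq.~(\ref{G-bound}), the average of $\e^{4\beta E_{\min}}$ over the event $E_{\min}\le2N^{2/3}$ is bounded, and the complementary event has probability at most $L\,\e^{-\kappa N}$. The Cauchy-Schwarz inequality now shows that $\langle|S_N|^2\rangle$ is bounded. The means $\langle S_N\rangle$ therefore converge, which proves part (ii).

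\subsection{Long-time behaviour of the limit}

For the upper bound, we fix $0<\epsilon<1/2$ and take $\tau\ge1$. By Eq.~(\ref{envelope}), the event $\tau Y>\tau^\epsilon$ contributes at most $L\,\e^{-\tau^\epsilon}$ to $I_N^+$. On the complementary event, all the $E_j$ with $j\ge3$ are at least $c+(1-\epsilon)\ell$.

The range $c>2N^{2/3}$ contributes at most $L\,\e^{4N^{2/3}}G_N(2N^{2/3})$ by Eqs.~(\ref{mass}) and (\ref{compare}), and this tends to zero. In the range $c\le2N^{2/3}$, the integrand is dominated by $L\,\e^{-\kappa|c|}$. Fatou's lemma and Eq.~(\ref{compare}) give
\[
\limsup_{N\to\infty}I_N^+\le L\,\e^{-\tau^\epsilon}+\int m_\infty(z_+)\,G_\infty\big(c+(1-\epsilon)\ell\big)\,dc .
\]
By Eq.~(\ref{m-tail}), the part $c\le-(1-2\epsilon)\ell$ of this integral is at most $\exp\{-[\frac83(1-2\epsilon)^{3/2}+o(1)]\ell^{3/2}\}$. The other part is at most $L\int_{\epsilon\ell}^\infty\e^{2u}G_\infty(u)\,du$. By Eq.~(\ref{G-Airy}), this is $O(\e^{-a\ell^{3/2}})$ for every $a$. Since $\epsilon$ is arbitrary,
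\begin{equation}\label{upper}
\limsup_{N\to\infty}I_N^+\le\exp\big\{-\big[\tfrac83+o(1)\big]\ell^{3/2}\big\}.
\end{equation}

For the lower bound, Eqs.~(\ref{density-bound}), (\ref{G-bound}), and (\ref{compare}) provide constants $L_0$ and $u_0$ such that, for large $N$ and all $z$,
\[
{\mathbb P}_z(Z'>L_0)\le\tfrac14,\qquad {\mathbb P}_z\big(Z'<\e^{-\beta u_0}\big)\le\tfrac14 .
\]
For $-\ell-1\le c\le-\ell$, the variable $\tau Y=\e^{\beta(c+\ell)}Z'$ thus lies in $[\e^{-\beta(u_0+1)},L_0]$ with probability at least $1/2$. For $\tau\ge L_0$, Fatou's lemma and Eq.~(\ref{m-tail}) give
\begin{equation}\label{lower}
\liminf_{N\to\infty}I_N^-\ge\frac\kappa\tau\int_{-\ell-1}^{-\ell}m_\infty(z_-)\,dc
=\exp\big\{-\big[\tfrac83+o(1)\big]\ell^{3/2}\big\}.
\end{equation}
The terms $\e^{-\pi\tau/4}$ in Eq.~(\ref{sandwich}) are negligible compared with the right-hand sides of Eqs.~(\ref{upper}) and (\ref{lower}). Since $\ell\sim(\ln t)/\beta$, this proves part (iii).

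\begin{thebibliography}{99}

\bibitem{K57} R. Kubo, J. Phys. Soc. Jpn. {\bf 12}, 570 (1957).

\bibitem{JG} S. R. Jain and P. Gaspard, {\it Dynamical response and time correlation functions in random quantum systems}, arXiv:2408.09419.

\bibitem{AL92} Y. Alhassid and R. D. Levine, Phys. Rev. A {\bf 46}, 4650 (1992).

\bibitem{BH97} E. Br\'ezin and S. Hikami, Phys. Rev. E {\bf 55}, 4067 (1997).

\bibitem{F21} P. J. Forrester, {\it Differential identities for the structure function of some random matrix ensembles}, J. Stat. Phys. {\bf 183}, 33 (2021).

\bibitem{CMS17} A. del Campo, J. Molina-Vilaplana, and J. Sonner, {\it Scrambling the spectral form factor: unitarity constraints and exact results}, arXiv:1702.04350.

\bibitem{CHLY17} J. Cotler, N. Hunter-Jones, J. Liu, and B. Yoshida, {\it Chaos, complexity, and random matrices}, arXiv:1706.05400.

\bibitem{BPKPF25} O. Bouverot-Dupuis, S. Pappalardi, J. Kurchan, A. Polkovnikov, and L. Foini, SciPost Phys. {\bf 19}, 050 (2025).

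\bibitem{JM21} O. Janssen and M. Mirbabayi, {\it Low-temperature entropy in JT gravity}, arXiv:2103.03896.

\bibitem{BFK22} G. Bunin, L. Foini, and J. Kurchan, {\it Fisher zeroes and the fluctuations of the spectral form factor of chaotic systems}, arXiv:2207.02473.

\bibitem{CKKF25} D. Charamis, M. Kulkarni, J. Kurchan, and L. Foini, {\it Quenched properties of the spectral form factor}, arXiv:2509.14406.

\bibitem{RDKG26} B. Roy, A. K. Das, I. M. Khaymovich, and A. Ghosh, {\it Thermodynamics and finite temperature spectral form factor of the $\beta$ ensemble}, arXiv:2611.41025.

\bibitem{PS14} A. Perret and G. Schehr, {\it Near-extreme eigenvalues and the first gap of Hermitian random matrices}, arXiv:1312.2966.

\bibitem{PS15} A. Perret and G. Schehr, {\it The density of eigenvalues seen from the soft edge of random matrices in the Gaussian $\beta$-ensembles}, arXiv:1506.00245.

\bibitem{M04} M. L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, Amsterdam, 2004).

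\bibitem{AJR16} S. Asmussen, J. L. Jensen, and L. Rojas-Nandayapa, Methodol. Comput. Appl. Probab. {\bf 18}, 441 (2016).

\bibitem{LAJR15} P. J. Laub, S. Asmussen, J. L. Jensen, and L. Rojas-Nandayapa, {\it Approximating the Laplace transform of the sum of dependent lognormals}, arXiv:1507.03750.

\bibitem{AGZ10} G. W. Anderson, A. Guionnet, and O. Zeitouni, {\it An Introduction to Random Matrices} (Cambridge University Press, Cambridge, 2010).

\bibitem{HKPV06} J. B. Hough, M. Krishnapur, Y. Peres, and B. Vir\'ag, {\it Determinantal processes and independence}, Probab. Surveys {\bf 3}, 206 (2006).

\bibitem{GT05} F. G\"otze and A. Tikhomirov, {\it The rate of convergence for spectra of GUE and LUE matrix ensembles}, Cent. Eur. J. Math. {\bf 3}, 666 (2005).

\bibitem{S00} A. B. Soshnikov, {\it Gaussian fluctuation for the number of particles in Airy, Bessel, sine, and other determinantal random point fields}, J. Stat. Phys. {\bf 100}, 491 (2000).

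\bibitem{L03} R. Lyons, {\it Determinantal probability measures}, Publ. Math. IH\'ES {\bf 98}, 167 (2003).

\bibitem{AS72} M. Abramowitz and I. A. Stegun, {\it Handbook of Mathematical Functions} (Dover, New York, 1972), Sec.~10.4.

\end{thebibliography}

\end{document}
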